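# Minimax prediction regions through inverse regression, for any number of covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse regression predicts a response of dimension $L$ from $D$ covariates, even when $D$ exceeds the sample size $N$. Devijver and Perthame derived prediction regions for this model, with $D$ and $L$ fixed, known covariance matrices and $N\to\infty$. We remove these restrictions and determine the smallest possible volume. Shrinking the singular values of the inverse slope leads to an explicit ellipsoid with exact finite-sample coverage. The $L$-th root of its expected volume is minimax up to a factor $1+O(\sqrt{L/N})$, uniformly in $D$ and in all the parameters. The minimax volume has a closed form, and the lower bound holds for regions of any shape that are given the covariance matrices and the signal strengths. The condition $L=o(N)$ is necessary. We also exhibit regimes where our region has the volume of the oracle, while the coverage of the $\Delta$-method region tends to zero.

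## 1 Introduction

Consider the Gaussian linear model
$$Y=A^\star X+\varepsilon,\qquad \varepsilon\sim\mathcal N_L(0,\Sigma^\star),$$
with response $Y\in\mathbb R^L$ and random covariates $X\in\mathbb R^D$. From $N$ observations and a new covariate, we want a small set that contains the new response with probability $1-\alpha$. When $D>N$, least squares is unavailable and some structure is needed.

One such structure is inverse regression, which models $X$ given $Y$ and requires no sparsity. It underlies multivariate calibration [2] and sufficient dimension reduction [3, 11]. Devijver and Perthame [5] used it, with a diagonal residual covariance, to quantify the uncertainty of a prediction. They prove by the $\Delta$-method that the estimated forward slope is asymptotically normal (Theorem 3), and deduce prediction ellipsoids (Theorem 5). The dimensions are fixed and both covariance matrices of the inverse model are known. Our numbering follows the 2018 preprint. The journal version also allows elliptical distributions, and its regions are again asymptotic.

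For growing $D$, point prediction is better understood. Cook, Forzani and Rothman [4] give convergence rates for the estimated reduction and identify the bias of order $D/N$ in the estimated signal strength. Dicker and Foster [6] correct a related bias in principal component regression, and Oman [13] applies Stein estimation to calibration. These results do not give the optimal size of a prediction region.

Another line of work is conformal prediction [10, 15], which gives finite-sample coverage around any predictor and can produce ellipsoids [1, 9, 12]. Its efficiency is usually established by comparison with an oracle, for a consistent or stable predictor. In the present model, consistent estimation can be impossible, and the right benchmark has to be found.

In this paper we find this benchmark and attain it. Let $\lambda_1,\dots,\lambda_L$ be the signal-to-noise ratios of the model, and let $\rho=D/N$. We prove that the minimax volume is that of the oracle ellipsoid after the substitution
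$$\lambda_k\ \longmapsto\ \frac{\lambda_k^2}{\lambda_k+\rho}.$$
There is no condition on $D$, not even on $\log D$, and none on the eigenvalues or the rank of the slope. The shrinkage rule that we use is due to Efron and Morris [7], and the calibration of the radius is split conformal prediction. A ratio of the above form is familiar in high-dimensional discriminant analysis [8]. Our contributions are the normal approximation that is uniform in $D$, the resulting volume bound, and the matching lower bound over all regions.

Section 2 presents the model and the procedure. Section 3 studies the distribution of the prediction error. Section 4 contains the main results, Theorems 2 and 3. Section 5 compares them with the $\Delta$-method, and Section 6 concludes. Technical proofs are in the appendices.

## 2 Inverse regression model

### 2.1 Model and notation

The pairs $(X_i,Y_i)$, $1\le i\le N+1$, are independent, with
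$$Y_i\sim\mathcal N_L(0,\Gamma),\qquad X_i=AY_i+e_i,\qquad e_i\sim\mathcal N_D(0,\Sigma),\tag{1}$$
and $e_i$ independent of $Y_i$. The matrices $\Gamma$ and $\Sigma$ are positive definite, and $\Sigma$ is diagonal. The whole parameter $\theta=(\Gamma,A,\Sigma)$ is unknown. We write $\mathcal D$ for the first $N$ pairs. The forward parameters are
$$\Sigma^\star=(\Gamma^{-1}+A^\top\Sigma^{-1}A)^{-1},\qquad A^\star=\Sigma^\star A^\top\Sigma^{-1}.\tag{2}$$

Fix $\alpha\in(0,1)$. Let $q_L(\cdot)$ be the quantile function of $\chi^2_L$, let $q=q_L(1-\alpha)$, and let $\omega_L$ be the volume of the unit ball of $\mathbb R^L$. Let $\lambda_1\ge\dots\ge\lambda_L\ge0$ be the eigenvalues of $\Gamma^{1/2}A^\top\Sigma^{-1}A\Gamma^{1/2}$. Define
$$d_\rho=(\det\Gamma)^{1/2}\prod_{k=1}^L\Big(1+\frac{\lambda_k^2}{\lambda_k+\rho}\Big)^{-1/2},\qquad v_\rho(\theta)=\omega_L\,q^{L/2}\,d_\rho .\tag{3}$$
For $\rho=0$ the fraction is read as $\lambda_k$. Then $d_0=(\det\Sigma^\star)^{1/2}$, and $v_0$ is the volume of the oracle ellipsoid, built with the true $\theta$. Unless stated otherwise, $\rho=D/N$.

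We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$. For a matrix $M$ with $L$ columns, $s_1(M)\ge\dots\ge s_L(M)$ are the square roots of the eigenvalues of $M^\top M$. The positive constants $c,C$ may change from line to line. They depend only on $\alpha$, and they are absolute in Section 3.

### 2.2 Estimation

For $N\ge L+3$, set
$$\hat\Gamma=\frac1N\sum_{i=1}^NY_iY_i^\top,\qquad \hat A=\frac1N\sum_{i=1}^NX_iY_i^\top\hat\Gamma^{-1},\qquad \hat\Sigma_{jj}=\frac{\sum_{i=1}^N(X_i-\hat AY_i)_j^2}{N-L-2},$$
with $\hat\Sigma$ diagonal. The divisor makes $\hat\Sigma^{-1}$ unbiased, which matters when $D$ is large.

Take the singular value decomposition of the standardized slope, and shrink it:
$$\hat B=\hat\Sigma^{-1/2}\hat A\hat\Gamma^{1/2}=\sum_ks_ku_kv_k^\top,\qquad \tilde B=\sum_kf(s_k)u_kv_k^\top,\qquad f(s)=\Big(s-\frac\rho s\Big)_+,\tag{4}$$
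with $f(0)=0$. Put $\tilde A=\hat\Sigma^{1/2}\tilde B\hat\Gamma^{-1/2}$. Substituting in (2) gives
$$\tilde\Sigma^\star=(\hat\Gamma^{-1}+\tilde A^\top\hat\Sigma^{-1}\tilde A)^{-1},\qquad \tilde A^\star=\tilde\Sigma^\star\tilde A^\top\hat\Sigma^{-1}.$$
There is no tuning parameter, and only diagonal or $L\times L$ matrices are inverted.

### 2.3 Prediction of the response

Define the score $S(x,y)=(y-\tilde A^\star x)^\top(\tilde\Sigma^\star)^{-1}(y-\tilde A^\star x)$. If $\hat\Gamma$ or $\hat\Sigma$ is singular, which has probability zero under (1), set $S(x,y)=\|y\|^2$. Our first region is
$$\mathcal{PR}^{\chi}(x)=\{y:S(x,y)\le q\}.$$

The second region has a calibrated radius. Let $m=\lceil\sqrt{LN}\rceil$ and $n=N-m$. Compute the score $S'$ in the same way from the first $n$ observations, with $D/n$ in place of $\rho$. Let $S'_{(1)}\le\dots\le S'_{(m)}$ be its values at the other $m$ observations. Draw $U$ uniformly on $(0,1)$, and set
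$$\mathcal{PR}^{\rm cal}(x)=\{y:S'(x,y)\le S'_{(K)}\},\qquad K=\lfloor(1-\alpha)(m+1)+U\rfloor .$$
We have $1\le K\le m$ as soon as $L\le cN$.

## 3 Theoretical study of the estimators

Replacing each $Y_i$ by $TY_i$, with $T$ invertible, multiplies $\hat B$ and $\tilde B$ on the right by the same orthogonal matrix. It therefore multiplies the prediction error by $T$ and turns $\tilde\Sigma^\star$ into $T\tilde\Sigma^\star T^\top$. Rescaling the covariates changes neither of these two quantities. **In the proofs we may thus assume that $\Gamma=I_L$ and $\Sigma=I_D$.**

### 3.1 A deterministic property of the shrinkage

The error of $\tilde B$ need not be small when $\rho$ is large. The first lemma shows that it is nevertheless almost orthogonal to the fitted directions. Put $h(b)=b^2/\sqrt{b^2+\rho}$.

**Lemma 1.** *Let $\hat B=B+\Delta\in\mathbb R^{D\times L}$, and let $\tilde B$ be its shrinkage (4). Let $\Pi$ and $P$ be the orthogonal projectors onto the ranges of $B$ and $\hat B$. Suppose that*
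$$\|\Pi\Delta\|\le\eta,\qquad \big|\|\Delta v\|-\sqrt\rho\big|\le\eta\quad\text{for all unit }v\in\mathbb R^L.\tag{5}$$
*Then $\|\tilde B-PB\|\le13\eta$, and $|s_k(\tilde B)-h(s_k(B))|\le6\eta$ for every $k$.*

The proof is in Appendix A.2.

### 3.2 Moment bounds uniform in the number of covariates

Conditioning on the responses and applying Gaussian least squares theory gives
$$\hat A\hat\Gamma^{1/2}=A\hat\Gamma^{1/2}+G/\sqrt N,\qquad W:=\hat\Sigma^{-1}=\operatorname{diag}(w_1,\dots,w_D).$$
Here $G$ has independent standard normal entries. The $w_j$ are independent with law $(N-L-2)/\chi^2_{N-L}$ and mean one. The matrices $\hat\Gamma$, $G$ and $W$ are independent. We apply Lemma 1 with
$$B=W^{1/2}A\hat\Gamma^{1/2},\qquad \Delta=W^{1/2}G/\sqrt N,$$
and with $\eta$ the smallest number that satisfies (5).

For very large $D$, the matrix $W$ is far from the identity in operator norm. We only need to control it on $\mathcal H=\operatorname{range}(A)+\operatorname{range}(G)$. Put $t_j=\max(w_j,w_j^{-1})-1$, and
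$$\tau=\max_{z\in\mathcal H,\ \|z\|=1}\Big(\sum_jt_j^2z_j^2\Big)^{1/2},\qquad \gamma=\max\big(\|\hat\Gamma-I\|,\|\hat\Gamma^{-1}-I\|\big).$$
For $|a|\le1$ we have $|w_j^a-1|\le t_j$ and $\|z\|^2\le\|W^az\|\,\|W^{-a}z\|$. Hence
$$(1+\tau)^{-1}\|z\|\le\|W^az\|\le(1+\tau)\|z\|\qquad(z\in\mathcal H,\ |a|\le1).\tag{6}$$
Finally, define $\delta$ by
$$1+\delta=(1+19\eta)(1+\tau)^2(1+\gamma)^3 .$$

**Lemma 2.** *For every $D$, every $A$ and $2L\le p\le cN$,*
$$\|\gamma\|_p+\|\tau\|_p+\|\eta\|_p+\|\delta\|_p\le C\sqrt{p/N}.$$
*The same holds if $W$ is replaced by $I_D$ in all the definitions.*

The proof is in Appendix A.3.

### 3.3 Normal approximation of the prediction error

Let $R=Y_{N+1}-\tilde A^\star X_{N+1}$. Given $\mathcal D$, it has law $\mathcal N_L(0,V)$, where
$$V=\Sigma^\star+(\tilde A^\star-A^\star)\operatorname{Cov}(X_{N+1})(\tilde A^\star-A^\star)^\top.\tag{7}$$
In [5], the contribution of the estimation error is approximated by the $\Delta$-method. The next theorem shows that $\tilde\Sigma^\star$ already accounts for it, even when it is the dominant term of (7).

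**Theorem 1.** *Suppose that (1) holds and $2L\le cN$. For every $D$ and $\theta$, there is a function $\delta\ge0$ of $\mathcal D$ with $\|\delta\|_p\le C\sqrt{p/N}$ for $2L\le p\le cN$, such that*
$$\sup_{t\ne0}\bigg|\Big(\frac{t^\top Vt}{t^\top\tilde\Sigma^\star t}\Big)^{1/2}-1\bigg|\le\delta,\qquad (1+\delta)^{-L}\le\frac{(\det\tilde\Sigma^\star)^{1/2}}{d_\rho}\le(1+\delta)^L.\tag{8}$$
*Moreover, in total variation distance,*
$$\mathbb E\,d_{\rm TV}\Big(\mathcal L\big((\tilde\Sigma^\star)^{-1/2}R\mid\mathcal D\big),\ \mathcal N_L(0,I)\Big)\le\frac{CL}{\sqrt N}.\tag{9}$$

*Proof.* Take $\delta$ from Lemma 2, and put $J=I+\tilde B^\top\tilde B$. Then
$$\tilde\Sigma^\star=\hat\Gamma^{1/2}J^{-1}\hat\Gamma^{1/2},\qquad \tilde A^\star=\hat\Gamma^{1/2}J^{-1}\tilde B^\top W^{1/2}.$$
The vectors with $t^\top\tilde\Sigma^\star t=1$ are $t=\hat\Gamma^{-1/2}J^{1/2}u$ with $\|u\|=1$. Set $a=J^{-1/2}u$ and $b=\tilde Ba$, so that $\|a\|^2+\|b\|^2=1$. Since $W^{1/2}X_{N+1}=B\hat\Gamma^{-1/2}Y_{N+1}+W^{1/2}e_{N+1}$ and $Pb=b$,
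$$t^\top R=\big(a+(\tilde B-PB)^\top b\big)^\top\hat\Gamma^{-1/2}Y_{N+1}-b^\top W^{1/2}e_{N+1}.$$
Thus $(t^\top Vt)^{1/2}$ is the Euclidean norm of the pair
$$\Big(\big\|\hat\Gamma^{-1/2}\big(a+(\tilde B-PB)^\top b\big)\big\|,\ \|W^{1/2}b\|\Big).$$
By Lemma 1, the first entry is within $\gamma+13\eta(1+\gamma)$ of $\|a\|$. We have $b=W^{1/2}z$ for some $z\in\mathcal H$, so by (6) the second entry is within $(1+\tau)^2-1$ of $\|b\|$. The two errors sum to at most $\delta$. This proves the first part of (8).

Let $\phi=(1+h^2)^{1/2}$, so that $d_\rho=\prod_k\phi(s_k(A))^{-1}$. The function $\phi$ is nondecreasing, and
$$1\le\phi(\kappa s)\le\kappa^2\phi(s)\qquad(\kappa\ge1,\ s\ge0).\tag{10}$$
By (6) and the Courant–Fischer formula, $s_k(B)$ and $s_k(A)$ agree up to a factor $\kappa=(1+\tau)(1+\gamma)$. By Lemma 1, the numbers $(1+s_k(\tilde B)^2)^{1/2}$ and $\phi(s_k(B))$ differ by at most $6\eta$, and both are at least one. So $(1+s_k(\tilde B)^2)^{1/2}$ and $\phi(s_k(A))$ agree up to a factor $(1+6\eta)\kappa^2$. Also, $\det\hat\Gamma^{1/2}$ lies between $(1+\gamma)^{-L}$ and $(1+\gamma)^L$. Taking the product over $k$ gives the second part of (8).

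If $\delta\le1/2$, the conditional covariance of $(\tilde\Sigma^\star)^{-1/2}R$ has eigenvalues $\sigma_k^2$ with $|\sigma_k-1|\le\delta$. The Kullback–Leibler divergence from the standard normal law is then $\frac12\sum_k(\sigma_k^2-1-\log\sigma_k^2)\le CL\delta^2$. By Pinsker's inequality, the distance in (9) is at most $C\sqrt L\,\delta$. This bound is trivial if $\delta>1/2$. Taking expectations ends the proof. ∎

## 4 Prediction regions

### 4.1 Coverage and volume

We need three properties of the $\chi^2$ distribution that are uniform in $L$. They are proved in Appendix A.4.

**Lemma 3.** *Let $Q,Q_1,\dots,Q_m$ be independent $\chi^2_L$ variables.*

1. *For $t\ge0$ and $r\ge1$, $\mathbb P(t<Q\le r^2t)\le C\sqrt L\log r$.*
2. *For $0\le\epsilon\le(1-\alpha)/2$, $q_L(1-\alpha-\epsilon)\ge qe^{-C\epsilon}$.*
3. *If $m\ge CL$ and $k=\lceil(1-\alpha)(m+1)\rceil$, the $k$-th order statistic satisfies $\mathbb E(Q_{(k)}/q)^{L/2}\le e^{CL/m}$.*

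**Theorem 2 (Coverage and volume).** *Suppose that (1) holds and $L\le cN$. For every $D$ and every $\theta$,*
$$\mathbb P\big(Y_{N+1}\in\mathcal{PR}^{\rm cal}(X_{N+1})\big)=1-\alpha,$$
$$\mathbb E\Big|\mathbb P\big(Y_{N+1}\in\mathcal{PR}^{\chi}(X_{N+1})\mid\mathcal D\big)-(1-\alpha)\Big|\le\frac{CL}{\sqrt N}.$$
*Both regions satisfy*
$$\bigg(\frac{\mathbb E\operatorname{vol}\mathcal{PR}(X_{N+1})}{v_{D/N}(\theta)}\bigg)^{1/L}\le1+C\sqrt{\frac LN}.\tag{11}$$
*Without (1), the coverage of $\mathcal{PR}^{\rm cal}$ is at least $1-\alpha$ whenever the $N+1$ pairs are exchangeable.*

*Proof.* The statements on $\mathcal{PR}^\chi$ follow from (9) and (8), since its volume is $\omega_Lq^{L/2}(\det\tilde\Sigma^\star)^{1/2}$.

The coverage of $\mathcal{PR}^{\rm cal}$ follows from the usual rank argument. Given $K$ and the first $n$ pairs, the other $m+1$ scores are exchangeable. The conditional coverage is therefore at least $K/(m+1)$, with equality if ties have probability zero. This is the case under (1), and $\mathbb EK=(1-\alpha)(m+1)$.

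For the volume, apply Theorem 1 to the first $n\ge N/2$ pairs. Let $R_1,\dots,R_m$ be the prediction errors at the calibration points. The variables $Q_i=R_i^\top V^{-1}R_i$ are independent $\chi^2_L$, and they are independent of the first $n$ pairs. By (8), the $i$-th score is at most $(1+\delta)^2Q_i$. With $k\ge K$ as in Lemma 3, it follows that
$$\mathbb E\operatorname{vol}\mathcal{PR}^{\rm cal}(X_{N+1})\le v_{D/n}(\theta)\ \mathbb E(1+\delta)^{2L}\ \mathbb E(Q_{(k)}/q)^{L/2}.$$
By (3), $v_{D/n}\le(N/n)^{L/2}v_{D/N}$. The left side of (11) is thus at most $(N/n)^{1/2}(1+\|\delta\|_{2L})^2e^{C/m}$. Each of these three factors is at most $1+C\sqrt{L/N}$. ∎

In particular, $\mathcal{PR}^{\rm cal}$ keeps its level for elliptical data, or when $\Sigma$ is not diagonal.

### 4.2 A matching lower bound

A *prediction region* is any set $\mathcal R\subset\mathbb R^L$ that depends, in a jointly measurable way, on $\mathcal D$, on $X_{N+1}$ and possibly on independent randomness. For $\theta=(\Gamma,A,\Sigma)$, let
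$$\mathcal C(\theta)=\{(\Gamma,A',\Sigma):\ A'^\top\Sigma^{-1}A'=A^\top\Sigma^{-1}A\}.$$
On this class, $\Gamma$, $\Sigma$, $\Sigma^\star$ and the $\lambda_k$ are constant. A region designed for $\mathcal C(\theta)$ may use all of them.

**Theorem 3 (Minimax volume).** *Let $L\le cN$, and let $D$ and $\theta$ be arbitrary. If a prediction region satisfies $\mathbb P_{\theta'}(Y_{N+1}\in\mathcal R)\ge1-\alpha$ for all $\theta'\in\mathcal C(\theta)$, then*
$$\sup_{\theta'\in\mathcal C(\theta)}\bigg(\frac{\mathbb E_{\theta'}\operatorname{vol}\mathcal R}{v_{D/N}(\theta)}\bigg)^{1/L}\ge1-C\sqrt{\frac LN}.$$

*Proof.* By a change of variables, take $\theta=(I,A_0,I)$. Write $(X,Y,e)$ for $(X_{N+1},Y_{N+1},e_{N+1})$.

Let $\Phi(v)=\mathbb P(\chi^2_L\le(v/\omega_L)^{2/L})$ be the standard Gaussian mass of the centered ball of volume $v$. Its derivative is the Gaussian density on the boundary of that ball, so $\Phi$ is increasing and concave. Level sets of a density maximize the mass for a given volume. Hence a Gaussian law with covariance $V_0$ gives mass at most
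$$\Phi\big(\operatorname{vol}\mathcal R/(\det V_0)^{1/2}\big)\tag{12}$$
to a set $\mathcal R$.

Suppose first that $D\le2L$. Apply (12) to the law of $Y$ given $X$, and use Jensen's inequality. This gives $\mathbb E\operatorname{vol}\mathcal R\ge v_0$. Since $1+\lambda^2/(\lambda+\rho)\ge1+\lambda-\rho\ge(1-\rho)(1+\lambda)$, we have $v_0\ge(1-\rho)^{L/2}v_\rho$. The claim follows from $\rho\le2L/N$.

Now let $D>2L$. Draw $A=OA_0$, with $O$ uniform on the orthogonal group of $\mathbb R^D$. All probabilities and expectations below include this prior. The coverage is still at least $1-\alpha$, and it suffices to bound $\mathbb E\operatorname{vol}\mathcal R$ from below. We use the notation of Section 3.2 with $W=I_D$. Thus $\tau=0$, the projectors $\Pi$ and $P$ are onto the ranges of $A$ and $\hat A$, and Lemma 2 holds conditionally on $A$. Almost surely, $P$ has rank $L$.

*Step 1: revealing part of the slope.* Put $F=PA$ and $A_\perp=(I-P)A$, and let $\mathcal G$ be the $\sigma$-field generated by $\mathcal D$ and $F$. The matrices
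$$M=A_\perp^\top A_\perp=A_0^\top A_0-F^\top F,\qquad V_0=(I+F^\top F)^{-1}$$
are $\mathcal G$-measurable.

Since $A^\top A$ is constant, the posterior of $A$ given $\mathcal D$ has density proportional to $\exp\{N\operatorname{tr}(A^\top\hat A\hat\Gamma)\}$ with respect to the prior. It is therefore invariant under the orthogonal maps that fix $\operatorname{range}(P)$ pointwise. These maps preserve $F$. So, given $\mathcal G$, the law of $A_\perp$ is invariant under the orthogonal group of $\ker P$, a space of dimension $r=D-L$.

Decompose $X=Z+X_\perp$, where
$$Z=FY+Pe,\qquad X_\perp=A_\perp Y+(I-P)e.$$
Given $(\mathcal G,Z)$, the law of $Y$ is $\mathcal N_L(V_0F^\top Z,V_0)$. Given $(\mathcal G,Z,Y)$, the law of $X_\perp$ is $\nu_a$ with $a=Y^\top MY$. Here $\nu_a$ is the spherically symmetric law on $\ker P$ whose squared radius is $\chi^2_r$ with noncentrality $a$.

*Step 2: $X_\perp$ carries little further information.* We first show that
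$$d_{\rm TV}(\nu_a,\nu_{a'})\le|a-a'|/\sqrt{8r}.\tag{13}$$
Let $p_j$ be the central $\chi^2_j$ density. The noncentral density is $\sum_i\pi_ip_{r+2i}$, with Poisson weights $\pi_i$ of mean $a/2$. Its derivative in $a$ is $\frac12\sum_i\pi_i(p_{r+2i+2}-p_{r+2i})$. Since $p_{j+2}(x)=xp_j(x)/j$, we have $\int|p_{j+2}-p_j|=\mathbb E|\chi^2_j/j-1|\le\sqrt{2/j}$. Integrating in $a$ proves (13).

Draw $Y'$ from $\mathcal N_L(V_0F^\top Z,V_0)$, independently of everything else given $(\mathcal G,Z)$, and put $a'=Y'^\top MY'$. Given $(\mathcal G,Z)$, let $g(y,a)$ be the probability that $y\in\mathcal R$ when $X_\perp$ is drawn from $\nu_a$. Then $\mathbb P(Y\in\mathcal R)=\mathbb Eg(Y,a)$. By conditional exchangeability of $Y$ and $Y'$, we also have $\mathbb P(Y'\in\mathcal R)=\mathbb Eg(Y',a)=\mathbb Eg(Y,a')$. So (13) gives
$$\mathbb P(Y'\in\mathcal R)\ge1-\alpha-\mathbb E|a-a'|/\sqrt{8r}.\tag{14}$$

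Given $\mathcal G$, the vectors $Y-Y'$ and $Y+Y'$ are independent centered Gaussian vectors, with covariances $2V_0$ and $4I-2V_0$. As $a-a'=(Y-Y')^\top M(Y+Y')$,
$$\mathbb E[(a-a')^2\mid\mathcal G]\le8\operatorname{tr}(MV_0M)\le8L\,\|MV_0^{1/2}\|^2 .$$
To bound this norm, put $E=\hat A-A=\Delta\hat\Gamma^{-1/2}$. From $(I-P)\hat A=0$ we get $A_\perp=-(I-P)E$, and so
$$M=-E^\top(I-P)A=E^\top F-(\Pi E)^\top A.$$
Now $\|FV_0^{1/2}\|\le1$, and $\|AV_0^{1/2}\|\le1+\|A_\perp\|\le1+\|E\|$. Hence
$$\|MV_0^{1/2}\|\le\|E\|\,(2+\|\Pi E\|)\le(1+\gamma)^2(\sqrt\rho+\eta)(2+\eta).$$
By Lemma 2, Hölder's inequality and $\rho\ge L/N$, the right side has expectation at most $C\sqrt\rho$. Since $r\ge D/2$, inequality (14) becomes
$$\mathbb P(Y'\in\mathcal R)\ge1-\alpha-C\sqrt{L\rho/D}=1-\alpha-C\sqrt{L/N}.\tag{15}$$

*Step 3: the volume needed to cover $Y'$.* We have $F=PB\hat\Gamma^{-1/2}$, so Lemma 1 gives $s_k(F)\le(1+\gamma)\big(h(s_k(B))+19\eta\big)$. Together with (10), this yields
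$$(1+s_k(F)^2)^{1/2}\le(1+\gamma)^3(1+19\eta)\,\phi(s_k(A_0)).$$
Thus $(\det V_0)^{1/2}\ge(1+\delta)^{-L}d_\rho$. Given $(\mathcal G,Z)$, the vector $Y'$ is independent of $\mathcal R$. By (12),
$$\mathbb P(Y'\in\mathcal R)\le\mathbb E\,\Phi\big((1+\delta)^L\operatorname{vol}\mathcal R/d_\rho\big).$$
Let $\delta_0=2\|\delta\|_{2L}\le C\sqrt{L/N}$. Then $\mathbb E(\delta-\delta_0)_+\le\delta_0^{1-2L}\,\mathbb E\delta^{2L}=4^{-L}\delta_0$. By Lemma 3(1) and Jensen's inequality,
$$\mathbb P(Y'\in\mathcal R)\le\Phi\big((1+\delta_0)^L\,\mathbb E\operatorname{vol}\mathcal R/d_\rho\big)+C\sqrt L\,4^{-L}\delta_0 .$$
Comparing with (15), we obtain
$$\mathbb E\operatorname{vol}\mathcal R\ge(1+\delta_0)^{-L}\,d_\rho\,\omega_L\,q_L\big(1-\alpha-C\sqrt{L/N}\big)^{L/2}.$$
Lemma 3(2) completes the proof. ∎

One procedure, which is given no parameter, is therefore asymptotically minimax on all the classes $\mathcal C(\theta)$ at once. For fixed $L$, its expected volume is within a factor $1+O(N^{-1/2})$ of the optimum, uniformly in $D$.

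### 4.3 Sharp conditions on the dimensions

We first determine when the number of covariates has no asymptotic cost.

**Corollary 1.** *Fix $L$, and let $D$ and $\theta$ depend arbitrarily on $N\to\infty$. There is a region with coverage at least $1-\alpha$ and expected volume at most $(1+o(1))v_0(\theta)$ throughout $\mathcal C(\theta)$ if and only if*
$$\max_k\ \min(\rho,\ \lambda_k,\ \rho/\lambda_k)\to0 .$$
*In that case, the coverage of $\mathcal{PR}^\chi$ given both $\mathcal D$ and $X_{N+1}$ tends to $1-\alpha$ in probability.*

*Proof.* By (3),
$$\Big(\frac{v_\rho}{v_0}\Big)^2=\prod_k\Big(1+\frac{\rho\lambda_k}{\lambda_k^2+\lambda_k+\rho}\Big).$$
The $k$-th fraction lies between $1/3$ and $1$ times $\min(\rho,\lambda_k,\rho/\lambda_k)$. Theorems 2 and 3 give the equivalence.

If $v_\rho/v_0\to1$, then (8) gives $\det V/\det\Sigma^\star\to1$ in probability. By (7), the eigenvalues of $(\Sigma^\star)^{-1}V$ are at least one, so they all tend to one. By (7) and (8) again, $(\Sigma^\star)^{-1/2}(\tilde A^\star-A^\star)X_{N+1}\to0$ and $(\Sigma^\star)^{-1/2}\tilde\Sigma^\star(\Sigma^\star)^{-1/2}\to I$ in probability. The last claim follows. ∎

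For abundant signals, where $\lambda_k\asymp D$, the oracle volume is thus reached however fast $D$ grows. The dimension of the response is a real constraint: the next result shows that the $L$-th root in (11) can tend to one uniformly only if $L=o(N)$.

**Proposition 1.** *Fix $\epsilon>0$, and let $N\to\infty$ with $L\ge\epsilon N$ and $D$ arbitrary. If $\mathcal R$ has coverage at least $1-\alpha$ for every $\theta$, then*
$$\liminf_{N\to\infty}\ \sup_\theta\big(\mathbb E_\theta\operatorname{vol}\mathcal R/v_{D/N}(\theta)\big)^{1/L}>1.$$

The proof is in Appendix A.5.

## 5 Comparison with the $\Delta$-method

A finer analysis of the region of [5] could not give Theorem 2. Take $L=1$, with $\Gamma=1$ and $\Sigma=I_D$ known, and put $\lambda=\|A\|^2$ and $g(a)=a/(1+\|a\|^2)$. The $\Delta$-method interval is
$$\mathcal I_a(x)=\big\{y:(y-g(\hat A)^\top x)^2\le q\,\sigma^2(a,x)\big\},\qquad \sigma^2(a,x)=\frac1{1+\|a\|^2}+\frac{\|\nabla g(a)x\|^2}N .$$
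The factor $1/N$ is the one dictated by Theorem 3 of [5], although it is not printed in Theorem 5 there. The variance may be evaluated at the estimate $a=\hat A$ or at the true value $a=A$.

**Proposition 2.** *Let $N\to\infty$, with $D$ and $A$ arbitrary. The coverage of $\mathcal I_a$ is $\mathbb P(\kappa\chi^2_1\le q)+o(1)$, where*
$$\kappa=1+\frac{\rho(1+\rho)}{1+\lambda+2\rho}\quad\text{if }a=\hat A,\qquad \kappa=\frac{\big((1+\rho)^2+\lambda+\rho\big)(1+\lambda)^2}{(1+\lambda+\rho)^3}\quad\text{if }a=A.$$

The proof is in Appendix B. For bounded $\lambda$, the interval $\mathcal I_{\hat A}$ has the right asymptotic level only if $D=o(N)$. If $\lambda\asymp D$ and $D/N^2\to\infty$, the coverage of both intervals tends to zero. In the same regime, $\mathcal{PR}^{\rm cal}$ has exact coverage and asymptotically the oracle length.

For $\alpha=0.05$, $D=100$ and $\lambda=8$, the first formula gives coverages $0.895$, $0.929$ and $0.947$ at $N=50$, $100$ and $500$. Table 1 of [5], with signal-to-noise ratios between 5 and 10, shows the same pattern for $L=1$: $0.84$–$0.88$, $0.92$–$0.93$ and $0.94$–$0.95$.

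## 6 Conclusion and further discussion

In the Gaussian inverse regression model, formula (3) gives the minimax volume of a prediction region for every number of covariates. An explicit ellipsoid attains it with exact coverage and unknown covariance matrices. In terms of the $L$-th root of the volume, this is possible uniformly in the parameter if and only if $L=o(N)$.

We do not claim that the remainder $\sqrt{L/N}$ is optimal. Outside the regime of Corollary 1, coverage is averaged over the new covariate. The lower bound treats all orientations of the slope alike, so smaller regions may exist under an additional sparsity assumption. The minimax volume for non-Gaussian noise remains open.

## Appendix A. Details for the proofs

### A.1 Standard inequalities

We use the following facts, for $p\ge2$; see [14].

- **(F1)** For independent standard normal $g_j$ and real $a_j$, Bernstein's inequality gives $\|\sum_ja_j(g_j^2-1)\|_p\le C\big(\sqrt p\,(\sum_ja_j^2)^{1/2}+p\max_j|a_j|\big)$.
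- **(F2)** For independent centered $\xi_j$, symmetrization and Khintchine's inequality give $\|\sum_j\xi_j\|_p\le C\sqrt p\,(\sum_j\|\xi_j\|_p^2)^{1/2}$.
- **(F3)** An $a\times b$ standard Gaussian matrix has norm larger than $\sqrt a+\sqrt b+t$ with probability at most $2e^{-ct^2}$.
- **(F4)** The unit sphere of $\mathbb R^L$ has a $1/4$-net with at most $9^L$ points. For symmetric $H$, $\|H\|$ is at most twice the maximum of $|v^\top Hv|$ over this net. So, for random symmetric $H$ and $p\ge2L$,
$$\big\|\,\|H\|\,\big\|_p\le6\sup_{\|v\|=1}\|v^\top Hv\|_p .$$

### A.2 Proof of Lemma 1

For a unit vector $v$, $\|\hat Bv\|$ is the Euclidean norm of the pair
$$\big(\|Bv+\Pi\Delta v\|,\ \|(I-\Pi)\Delta v\|\big).$$
The first entry is within $\eta$ of $\|Bv\|$, and the second satisfies
$$\big|\|(I-\Pi)\Delta v\|-\sqrt\rho\big|\le2\eta.\tag{16}$$
By the Courant–Fischer formula, $|s_k(\hat B)-(s_k(B)^2+\rho)^{1/2}|\le3\eta$. The function $f$ is nondecreasing and 2-Lipschitz, and $f(\sqrt{b^2+\rho})=h(b)$. This proves the second claim.

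For the first claim, note that $P\tilde B=\tilde B$ and $0\le s-f(s)\le\sqrt\rho$. If $\sqrt\rho\le6\eta$, then
$$\|\tilde B-PB\|\le\|\tilde B-\hat B\|+\|\Delta\|\le2\sqrt\rho+\eta\le13\eta.$$

Otherwise, (16) gives $s_L(\hat B)\ge\sqrt\rho-2\eta\ge\frac23\sqrt\rho$. Let $\bar B=\hat B(I-\rho(\hat B^\top\hat B)^{-1})$ be the shrinkage without the positive part. From $\rho/s-s=(\sqrt\rho-s)(1+\sqrt\rho/s)$ we get $\|\bar B-\tilde B\|\le5\eta$.

Let $u=\hat Bv$ be a unit vector in the range of $P$, so that $\|v\|\le3/(2\sqrt\rho)$. Since $(I-\Pi)u=(I-\Pi)\Delta v$,
$$u^\top(\bar B-B)=u^\top\Delta-\rho v^\top=u^\top\Pi\Delta+v^\top\big(\Delta^\top(I-\Pi)\Delta-\rho I\big).$$
By (16), the last matrix has norm at most $2\eta(2\sqrt\rho+2\eta)\le\frac{14}3\eta\sqrt\rho$. Hence $\|\bar B-PB\|\le\eta+7\eta$, and $\|\tilde B-PB\|\le13\eta$. ∎

### A.3 Proof of Lemma 2

Let $Q\sim\chi^2_r$, with $r,r'\in[N-L-2,N]$. By (F1), $\|Q/r'-1\|_{2p}\le C\sqrt{p/N}$. The bound $\mathbb EQ^{-j}\le(r-2j)^{-j}$, valid for integers $j<r/2$, gives $\|r'/Q\|_{2p}\le C$. By the Cauchy–Schwarz inequality,
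$$\|Q/r'-1\|_p+\|r'/Q-1\|_p\le C\sqrt{p/N}.\tag{17}$$
In particular, $\|t_j\|_p\le C\sqrt{p/N}$ and $\|w_j\|_p\le C$.

*Bound on $\gamma$.* For unit $v$, we have $v^\top\hat\Gamma v\sim\chi^2_N/N$ and $v^\top\hat\Gamma^{-1}v\sim N/\chi^2_{N-L+1}$. Apply (17) and (F4).

*Bound on $\tau$.* Let $P_{\mathcal H}$ be the projector onto $\mathcal H$. It is independent of $W$ and has trace at most $2L$. A unit vector $z\in\mathcal H$ satisfies $z_j^2\le(P_{\mathcal H})_{jj}$. Jensen's inequality with weights $z_j^2$ gives $\tau^p\le\sum_jt_j^p(P_{\mathcal H})_{jj}$. Therefore $\|\tau\|_p\le(2L)^{1/p}\|t_1\|_p\le C\sqrt{p/N}$.

*First condition in (5).* The range of $\Pi$ is $W^{1/2}\operatorname{range}(A)$. So $\Pi$ depends only on $W$, and (6) gives $\|W^{1/2}\Pi\|\le(1+\tau)^2$. Write $\Pi=UU^\top$, where $U$ has orthonormal columns. Given $W$, the matrix $U^\top W^{1/2}G$ has the law of $(U^\top WU)^{1/2}G'$, with $G'$ standard Gaussian of size at most $L\times L$. By (F3),
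$$\big\|\,\|\Pi\Delta\|\,\big\|_p\le C\sqrt{p/N}\ \big\|\,\|W^{1/2}\Pi\|\,\big\|_p\le C\sqrt{p/N}.$$

*Second condition in (5).* Let $\Xi=\|\Delta^\top\Delta-\rho I\|$. For unit $v$ and $g=Gv$,
$$N\,v^\top(\Delta^\top\Delta-\rho I)v=\sum_jw_j(g_j^2-1)+\sum_j(w_j-1).$$
Apply (F1) to the first sum, conditionally on $W$. Apply (F2) to the second, whose terms are centered. We have $\|(\sum_jw_j^2)^{1/2}\|_p\le C\sqrt D$ and $\|\max_jw_j\|_p\le CD^{1/p}$. Moreover, $D^{1/p}=p^{1/p}(D/p)^{1/p}\le2\max(1,\sqrt{D/p})$. With (F4), this gives
$$\|\Xi\|_p\le C(\sqrt{pD}+p)/N.$$
Finally, $|\|\Delta v\|-\sqrt\rho|\le\min(\Xi/\sqrt\rho,\sqrt\Xi)$ for all unit $v$. Use the first bound if $D\ge p$ and the second if $D<p$. In both cases, $\|\eta\|_p\le C\sqrt{p/N}$.

*Bound on $\delta$.* The variable $\delta$ is a polynomial of degree six in $(\eta,\tau,\gamma)$ with no constant term. Apply Hölder's inequality and the preceding bounds at exponent $6p$, after reducing $c$.

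Every step remains valid when all the $w_j$ equal one. ∎

### A.4 Proof of Lemma 3

The variable $Z=\sqrt L\log(Q/L)$ has density
$$f_L(z)=c_L\exp\Big\{-\frac L2\big(e^{z/\sqrt L}-1-z/\sqrt L\big)\Big\}.$$
By Stirling's formula, $c_L$ is bounded above and away from zero. Thus $f_L$ is log-concave and at most $C$. Since $e^u-1-u\le u^2e^{|u|}/2$, it is bounded away from zero on each compact interval, uniformly in $L$. By the central limit theorem, the laws of $Z$ form a tight family. Hence $f_L\ge c$ between the quantiles of $Z$ of orders $(1-\alpha)/2$ and $1-\alpha$. The upper bound on $f_L$ proves the first claim, and the lower bound proves the second.

For the third claim, let $H(z)=-\log\mathbb P(Z>z)$. This function is increasing, and it is convex because $f_L$ is log-concave. The variable $\xi=H(Z)$ is standard exponential. At the $(1-\alpha)$-quantile $z_\alpha$, we have $H(z_\alpha)=\log(1/\alpha)$ and $H'(z_\alpha)\ge c$. The tangent inequality gives
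$$(Q/q)^{L/2}=e^{\sqrt L(Z-z_\alpha)/2}\le\alpha^se^{s\xi},\qquad s=\frac{\sqrt L}{2H'(z_\alpha)}\le C\sqrt L .$$
The $k$-th order statistic of $m$ standard exponential variables is a sum of independent exponential variables with rates $m-k+1,\dots,m$. Here $m-k\ge\alpha m-2\ge\max(2s,\alpha m/2)$, because $m\ge CL$. Using $-\log(1-x)\le x+x^2$ on $[0,1/2]$, we get
$$\log\mathbb E(Q_{(k)}/q)^{L/2}\le s\log\alpha+\sum_{j=m-k+1}^m\Big(\frac sj+\frac{s^2}{j^2}\Big)\le s\log\frac{\alpha m}{m-k}+\frac{s^2}{m-k}\le\frac{CL}m .\qquad∎$$

### A.5 Proof of Proposition 1

Take $A=0$ and $\Sigma=I_D$, so that the covariates carry no information. Let $l=\lfloor L/2\rfloor$ and $Y_i=(U_i,TU_i+\xi_i)$, where $U_i\sim\mathcal N_l(0,I)$ and $\xi_i\sim\mathcal N_{L-l}(0,I)$ are independent. For every matrix $T$ we have $\det\Gamma=1$. Hence $v_\rho=\omega_Lq^{L/2}$, and $v_\rho^{1/L}\to\sqrt{2\pi e}$.

Give $T$ independent standard normal entries. Given $\mathcal D$, its rows are independent Gaussian vectors with covariance $(I+H)^{-1}$, where $H=\sum_{i\le N}U_iU_i^\top$. The predictive density $\psi$ of the new response therefore satisfies
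$$\psi(Y_{N+1})=(2\pi)^{-L/2}(1+t)^{-(L-l)/2}e^{-Q/2},\qquad t=U_{N+1}^\top(I+H)^{-1}U_{N+1},$$
with $Q\sim\chi^2_L$.

With probability tending to one, $Q\ge L-L^{2/3}$, $\|U_{N+1}\|^2\ge l/2$ and, by (F3), $\|H\|\le8N+2l$. On this event $t\ge t_0$, for some $t_0>0$ depending only on $\epsilon$, and so
$$\psi(Y_{N+1})\le\psi_0:=(2\pi e)^{-L/2}(1+t_0)^{-L/4}e^{L^{2/3}/2}.$$
It follows that
$$1-\alpha-o(1)\le\mathbb E\int_{\mathcal R}\psi\,\mathbf 1\{\psi\le\psi_0\}\le\psi_0\,\mathbb E\operatorname{vol}\mathcal R .$$
The lower limit in the proposition is thus at least $(1+t_0)^{1/4}$. ∎

## Appendix B. The univariate response: proof of Proposition 2

Put $s=1+\lambda+\rho$ and $E=\hat A-A=G/(N\hat\Gamma)^{1/2}$. Uniformly in $D$ and $A$,
$$A^\top E=O_P(\sqrt{\lambda/N}),\qquad \|E\|^2=\rho+o_P(1+\rho),\qquad 1+\|\hat A\|^2=s(1+o_P(1)).$$
For the new observation $(X,Y)$, with noise $e$,
$$Y-g(\hat A)^\top X=\frac{(1+\hat A^\top E)Y-\hat A^\top e}{1+\|\hat A\|^2}.$$
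Given $\mathcal D$, this variable is centered Gaussian, with variance
$$\frac{(1+\rho)^2+\lambda+\rho}{s^2}\,(1+o_P(1)).\tag{18}$$

Next, $\nabla g(a)=K_a/(1+\|a\|^2)$, where $K_a=I-2aa^\top/(1+\|a\|^2)$. The matrix $K_a$ has norm at most one and is the identity on $a^\perp$. For $a\in\{A,\hat A\}$ it is independent of $e$, so $\|K_aX\|=\sqrt D+O_P(1+\sqrt\lambda)$. Hence $\|K_aX\|^2/N=\rho+o_P(s)$, and
$$\sigma^2(\hat A,X)=\frac{s+\rho}{s^2}\,(1+o_P(1)),\qquad \sigma^2(A,X)=\frac s{(1+\lambda)^2}\,(1+o_P(1)).$$
Dividing (18) by these expressions shows that $(Y-g(\hat A)^\top X)^2/\sigma^2(a,X)=\kappa\,Q\,(1+o_P(1))$, with $Q\sim\chi^2_1$ and $\kappa$ as stated. The conclusion follows because $\log Q$ has a bounded density. ∎
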